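\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Sample-Size Law for the Robustness Radius of Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing (RS) certifies a prediction by counting votes on $n$ noisy copies of the input, and a smaller $n$ gives a smaller robustness radius. Seferis, Kollias and Cheng derived, through a chain of approximations, that the average radius shrinks by a factor of about $1-\Theta z/\sqrt n$, where $z$ is the normal quantile of the confidence level. We give a short proof of this law for the exact Clopper--Pearson certificate, with an error term. The proof fixes a radius, computes the fraction of inputs certified at that radius from the mean and variance of one order statistic, and integrates. It needs no expansion or approximation of the inverse normal CDF, and it treats both cases of the original theorem at once. It also identifies $\Theta$ exactly. The reported values $2$ and $1.64$ are good approximations, except that the second fails when the class probabilities concentrate too close to~$1$.
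\end{abstract}

\section{Introduction}

Deep neural networks can change their prediction under very small input perturbations. \emph{Randomized smoothing (RS)}~\cite{cohen} protects against this by voting over noisy copies of the input, and it comes with a certified \emph{robustness radius}. Each vote costs one run of the network, so it matters how much radius is lost when the number $n$ of votes is reduced.

Seferis, Kollias and Cheng~\cite{skc} answer this question in terms of $p_A$, the probability that one vote is correct. Their main theorem \cite[Thm.~4.5]{skc} assumes that $p_A$ is uniform on $[\beta,1)$ across inputs. It states that the average radius with $n$ samples, divided by its value for $n=\infty$, is approximately
\begin{equation}\label{eq:law}
1-\Theta\frac{z}{\sqrt n},
\end{equation}
with $\Theta=2$ for $\beta=0.5$ and $\Theta=1.64$ for $\beta\in[0.8,1)$. Their derivation first obtains a point-wise formula. This uses a normal approximation of the confidence bound, two applications of a Taylor lemma, Shore's numerical formula~\cite{shore} for the inverse normal CDF, and two binomial series. The point-wise formula is then averaged, by a separate argument in each case.

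In this paper, we reverse the order of integration. We fix the radius first and average over inputs. The inverse normal CDF then drops out, and the only function to be linearized is the CDF of $p_A$, which consists of two straight lines. Our contributions are the following:
\begin{itemize}
\item A short proof of Eq.~\eqref{eq:law} for every $\beta\in[0.5,1)$, with an error term and the exact coefficient $\Theta(\beta)$ (Thm.~\ref{thm:avg}). The complete argument consists of Lemma~\ref{lem:quantile}, Lemma~\ref{lem:level} and one integration.
\item Proofs, from the same lemmas, of the point-wise law and the certified accuracy bound of~\cite{skc} (Thms.~\ref{thm:point} and~\ref{thm:acc}). The main proof uses neither.
\end{itemize}
The statement of~\cite{skc} needs one correction. We show that $\Theta(\beta)\to\infty$ as $\beta\to1$, so no single constant is valid on all of $[0.8,1)$. We prove the theorem with $\Theta(\beta)$, and compare it with $2$ and $1.64$ in Sec.~\ref{sec:eval}.

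\section{Related Work}

The certificate studied here is that of Cohen et al.~\cite{cohen}, who combine Gaussian smoothing with the Clopper--Pearson bound~\cite{cp}. Chen et al.~\cite{chen} and Vor\'a\v{c}ek~\cite{voracek} lower its cost by adapting the number of samples to the input. Sun et al.~\cite{sun} show that the average radius depends strongly on the sample budget and on inputs with $p_A$ near~$1$.

The closest work to ours is~\cite{skc}, to which the three laws proved below are due. A follow-up~\cite{vlm} builds on the same normal and Shore approximations, and states the constant $1.64$ for non-uniform densities concentrated on $[\beta,1)$ with $\beta\ge0.7$. Both papers state their results as approximations without error terms. Thulin~\cite{thulin} gives higher-order expansions of the Clopper--Pearson bound and of its expected distance from a fixed true probability. The formula for $\E[L]$ in our point-wise proof is the leading term of such an expansion, and we derive it directly.

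Finally, the ingredients of our argument are classical. Writing the expected size of a confidence set as an integral of coverage probabilities is the Ghosh--Pratt identity~\cite{ghosh,pratt}. In RS it says that the average radius is the area under the certified accuracy curve, as noted in~\cite{zhai}. The link between binomial tails and uniform order statistics is also standard~\cite{david}. Our contribution is to use them in place of the approximations in~\cite{skc}.

\section{Preliminaries: Randomized Smoothing}

Let $f$ be a classifier and $\mathbf x$ an input with correct class $A$. Let $p_A$ be the probability that $f$ returns $A$ when $N(0,\sigma^2I)$ noise is added to $\mathbf x$. Write $\Phi$ and $\phi$ for the standard normal CDF and density, and put
\[
\rho(u)=\begin{cases}\Phi^{-1}(u)&\text{if } 1/2\le u<1,\\ 0&\text{if } u<1/2.\end{cases}
\]
The ideal robustness radius is $\sigma\rho(p_A)$~\cite{cohen}.

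In practice one observes only the number $S$ of votes for $A$ among $n$ independent samples. Let $B_u$ denote a binomial variable with parameters $n$ and $u$, and fix a tail probability $a\in(0,1/2)$. The \emph{Clopper--Pearson bound} $L$ is $0$ if $S=0$. If $S=k\ge1$, it is the unique $u\in(0,1)$ with $\PP(B_u\ge k)=a$; this tail is strictly increasing in $u$. The certified radius is $\sigma\rho(L)$, so an abstention counts as zero. Treating $p_A$ as random across inputs, define
\[
R_n(p)=\sigma\E[\rho(L)\mid p_A=p],\qquad
\bar R_n=\sigma\E[\rho(L)],\qquad
\bar R_\infty=\sigma\E[\rho(p_A)].
\]
We abbreviate
\[
z=\Phi^{-1}(1-a),\qquad s(u)=\sqrt{u(1-u)},\qquad t_n(u)=z\,s(u)/\sqrt n .
\]
The choice $a=\alpha/2$ gives the $z_\alpha$ of~\cite{skc}, and $a=\alpha$ gives the one-sided bound of~\cite{cohen}. Unless stated otherwise, constants in $O(\cdot)$ depend only on $a$.

Apart from the inequalities of Markov and Chebyshev, the main proof uses two textbook facts.
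\begin{itemize}
\item \emph{Berry--Esseen}~\cite[Sec.~XVI.5]{feller}. For $0<u<1$, $v=\sqrt n\,s(u)$ and real $w$, both $\PP(B_u\le nu+wv)$ and $\PP(B_u<nu+wv)$ are within $3/v$ of $\Phi(w)$.
\item \emph{Order statistics}~\cite{david}. The $k$-th smallest of $n$ independent uniform variables on $[0,1]$ has mean $m=k/(n+1)$ and variance $m(1-m)/(n+2)$.
\end{itemize}

\section{The Cost of a Smaller Sample}

\subsection{The Basic Estimate}

We begin by locating the upper $a$-quantile of a binomial distribution.

\begin{lemma}\label{lem:quantile}
Let $0<u<1$, and let $j$ satisfy $\PP(B_u>j)\le a\le\PP(B_u\ge j)$. Then
\[
\Bigl|\frac jn-u\Bigr|\le\frac{s(u)}{\sqrt{an}}
\qquad\text{and}\qquad
\frac jn=u+t_n(u)+O(1/n).
\]
\end{lemma}

\begin{proof}
Write $j=nu+wv$ with $v=\sqrt n\,s(u)$. Both $\PP(B_u\ge j)$ and $\PP(B_u\le j)$ are at least $a$. Chebyshev's inequality therefore gives $|w|\le a^{-1/2}$, which is the first claim. Since $\PP(B_u<j)\le\Phi(z)\le\PP(B_u\le j)$, Berry--Esseen gives $|\Phi(w)-\Phi(z)|\le3/v$. As $w$ and $z$ lie in a bounded interval depending only on $a$, it follows that $w-z=O(1/v)$. Multiplying by $v/n$ gives the second claim.
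\end{proof}

\subsection{The Radius at a Single Input}

The point-wise law \cite[Thm.~4.3]{skc} follows quickly from Lemma~\ref{lem:quantile}. A reader interested only in the main theorem can skip to Sec.~\ref{sec:avg}.

\begin{theorem}\label{thm:point}
Let $K$ be a compact subset of $(0,1)\setminus\{1/2\}$. For $p\in K$, with constants depending on $a$ and $K$,
\[
R_n(p)/\sigma=\rho(p)-\rho'(p)\,t_n(p)+O(1/n)=\rho\bigl(p-t_n(p)\bigr)+O(1/n).
\]
\end{theorem}

\begin{proof}
Let $\hat p=S/n$. Lemma~\ref{lem:quantile} with $u=L$ and $j=S$ gives
\[
|\hat p-L|\le1/\sqrt{an},\qquad \hat p=L+t_n(L)+O(1/n),
\]
and both relations are trivial when $S=0$. The first yields $\E[(L-p)^2]=O(1/n)$. Since $|s(L)-s(p)|\le|L-p|/s(p)$, taking expectations in the second yields $\E[L]=p-t_n(p)+O(1/n)$.

Fix $p^*\in(\max K,1)$. The function $\rho$ is smooth near $K$ and bounded up to $p^*$, so
\[
T(y):=\rho(y)-\rho(p)-\rho'(p)(y-p)=O\bigl((y-p)^2\bigr)\qquad(y\le p^*).
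\]
The event $L>p^*$ forces $\hat p>p^*-1/\sqrt{an}$. It is exponentially unlikely in $n$ by Hoeffding's inequality $\PP(\hat p\ge p+\eta)\le e^{-2n\eta^2}$, $\eta>0$~\cite{hoeffding}. Moreover $L^n\le a$, so $1-L\ge(1-L^n)/n\ge1/(2n)$. Together with $1-\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, this gives
\begin{equation}\label{eq:cap}
\rho(L)\le\sqrt{2\log n}.
\end{equation}
Hence $\E[T(L)]=O(1/n)$, which is the first equality. The second is $T(p-t_n(p))=O(1/n)$.
\end{proof}

\paragraph{(Remark)} Let $\psi(p)=5.063\,[p^{0.135}-(1-p)^{0.135}]$ be Shore's substitute for $\Phi^{-1}(p)$. The explicit formula in \cite[Thm.~4.3]{skc} is exactly $\sigma[\psi(p)-\psi'(p)t_n(p)]$. For $K\subset(1/2,1)$ and large $n$, this equals $\sigma\psi(p-t_n(p))+O(\sigma/n)$. So it agrees with $R_n(p)$ up to $O(\sigma/n)$ and $\sigma$ times the error of Shore's formula at $p-t_n(p)$. The point $p=1/2$ has to be excluded: there $\Phi^{-1}(p-t_n(p))$ is negative and of order $n^{-1/2}$, whereas a radius is nonnegative.

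\subsection{The Average Radius}\label{sec:avg}

For $0<u<1$, let
\[
D(u)=\PP(p_A\ge u)-\PP(L\ge u).
\]
For $u>1/2$, this is the certified accuracy lost at radius $\sigma\Phi^{-1}(u)$. The next lemma says that finite sampling acts by replacing the threshold $u$ with a nearby random threshold.

\begin{lemma}\label{lem:level}
Let $p_A$ have a continuous CDF $F$, and let $0<u<1$. There is a random variable $V\in[0,1]$ such that $D(u)=\E[F(V)]-F(u)$ and
\[
\E[V]=u+t_n(u)+O(1/n),\qquad \E[(V-u)^2]=O\bigl((1-u)/n\bigr).
\]
\end{lemma}

\begin{proof}
Let $j\in\{0,\dots,n\}$ be the least integer with $\PP(B_u>j)\le a$. Then Lemma~\ref{lem:quantile} applies to $j$, and by the definition of $L$ we have $L\ge u$ exactly when $S>j$.

Generate the votes as $S=\#\{i:U_i\le p_A\}$, where $U_1,\dots,U_n$ are uniform on $[0,1]$, independent of each other and of $p_A$. Let $V$ be the $(j+1)$-th smallest $U_i$, with $V=1$ if $j=n$. Almost surely, $S>j$ exactly when $p_A\ge V$. Thus $\PP(L\ge u)=1-\E[F(V)]$, which is the formula for $D(u)$.

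The mean $m=(j+1)/(n+1)$ of $V$ satisfies
\[
m-u=\frac n{n+1}\Bigl(\frac jn-u\Bigr)+\frac{1-u}{n+1}.
\]
By Lemma~\ref{lem:quantile}, this equals $t_n(u)+O(1/n)$ and is also $O(\sqrt{(1-u)/n})$. Finally, $\PP(B_u\le j)\ge1/2$, so Markov's inequality for $n-B_u$ gives $n-j\le2n(1-u)$. Hence $\Var[V]\le(1-m)/n\le2(1-u)/n$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:avg}
Let $p_A$ be uniform on $[\beta,1)$ with $1/2\le\beta<1$, and let $b=\Phi^{-1}(\beta)$. Then, with a constant depending on $a$ and $\beta$,
\[
\frac{\bar R_n}{\bar R_\infty}=1-\Theta(\beta)\frac z{\sqrt n}+O(n^{-3/4}),
\qquad
\Theta(\beta)=\frac1{\phi(b)}\int_b^\infty\sqrt{\Phi(x)(1-\Phi(x))}\,dx .
\]
\end{theorem}

\begin{proof}
Substituting $p=\Phi(x)$ gives $(1-\beta)\bar R_\infty=\sigma\int_b^\infty x\phi(x)\,dx=\sigma\phi(b)$. Since $\rho(y)=\int_0^\infty\mathbf 1[y\ge\Phi(x)]\,dx$, we also have
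\begin{equation}\label{eq:area}
\bar R_\infty-\bar R_n=\sigma\int_0^\infty D(\Phi(x))\,dx .
\end{equation}
Here $(1-\beta)F(y)=(y-\beta)_+$ on $[0,1]$. For $u\ne\beta$, write
\[
(1-\beta)D(u)=\mathbf 1[u>\beta]\,t_n(u)+e(u).
\]
Lemma~\ref{lem:level} bounds $e(u)$ in two ways. First, $(y-\beta)_+$ is $1$-Lipschitz, so
\[
|e(u)|\le\E|V-u|+t_n(u)=O\bigl(\sqrt{(1-u)/n}\bigr).
\]
Second, $(y-\beta)_+$ coincides with its tangent line at $u$ unless $\beta$ lies between $u$ and $y$. In that case the gap is $|y-\beta|\le(y-u)^2/|u-\beta|$. Therefore
\begin{equation}\label{eq:second}
|e(u)|\le\frac{\E[(V-u)^2]}{|u-\beta|}+O(1/n)=O\Bigl(\frac1{n|u-\beta|}\Bigr).
\end{equation}
The geometric mean of the two bounds is $O\bigl(n^{-3/4}(1-u)^{1/4}|u-\beta|^{-1/2}\bigr)$. With $u=\Phi(x)$ this is integrable over $x\ge0$: it has an inverse square-root singularity at $x=b$ and a Gaussian tail. So Eq.~\eqref{eq:area} becomes
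\[
(1-\beta)(\bar R_\infty-\bar R_n)=\frac{\sigma z}{\sqrt n}\int_b^\infty s(\Phi(x))\,dx+O(\sigma n^{-3/4}).
\]
Dividing by $\sigma\phi(b)$ completes the proof.
\end{proof}

\paragraph{(Remark)} Giving the two bounds the weights $2\delta$ and $1-2\delta$ improves the error to $O(n^{-1+\delta})$, for any fixed $\delta\in(0,1/4)$.

\paragraph{(Observation)} (i) \emph{No constant works on all of $[0.8,1)$.} By l'H\^opital's rule and $1-\Phi(b)\sim\phi(b)/b$,
\[
\lim_{\beta\to1}\Theta(\beta)=\lim_{b\to\infty}\frac{s(\Phi(b))}{b\,\phi(b)}=\lim_{b\to\infty}\bigl(b^3\phi(b)\bigr)^{-1/2}=\infty .
\]
The failure is also visible at fixed $n$. By Eq.~\eqref{eq:cap}, $\bar R_n/\bar R_\infty\le\sqrt{2\log n}/b$, which tends to $0$ as $\beta\to1$.

(ii) \emph{Uniformity is not essential.} Let $p_A$ have any bounded density $\pi$, with $\PP(p_A>1/2)>0$. Then $F$ is Lipschitz, and $F'(u)=\pi(u)$ for almost every $u$. For such a $u$ and any $\eta>0$, the distance of $F(y)$ from the tangent at $u$ is at most $\eta|y-u|+C_{\eta,u}(y-u)^2$. Lemma~\ref{lem:level} thus gives $\sqrt n\,D(u)\to z\,\pi(u)s(u)$, and it bounds $\sqrt n\,|D(u)|$ by a constant times $\sqrt{1-u}$. Dominated convergence in Eq.~\eqref{eq:area} now proves Eq.~\eqref{eq:law} with error $o(n^{-1/2})$ and
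\[
\Theta=\frac1{\E[\rho(p_A)]}\int_0^\infty\pi(\Phi(x))\,s(\Phi(x))\,dx .
\]
This includes the piecewise uniform densities considered in~\cite{skc}.

\subsection{Certified Accuracy}

The bound of \cite[Thm.~4.6]{skc} is a by-product of the main proof.

\begin{theorem}\label{thm:acc}
Let $p_A$ be uniform on $[1/2,1)$, fix $R_0>0$, and put $p_0=\Phi(R_0/\sigma)$. The certified accuracy lost at radius $R_0$ is $2t_n(p_0)+O(1/n)$, with a constant depending on $a$ and $p_0$. In particular, it is at most $z/\sqrt n$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
The loss is $D(p_0)$. Apply Eq.~\eqref{eq:second} with $\beta=1/2$, and note that $2s(p_0)<1$.
\end{proof}

\section{Evaluation of the Constant}\label{sec:eval}

Table~\ref{tab:theta} lists values of $\Theta(\beta)$ obtained by numerical quadrature. No proof above depends on them.

\begin{table}[h]
\centering
\caption{The coefficient of Thm.~\ref{thm:avg}, rounded.}\label{tab:theta}
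\begin{tabular}{lcccccccc}
\toprule
$\beta$ & 0.5 & 0.7 & 0.8 & 0.85 & 0.9 & 0.95 & 0.97 & 0.99\\
\midrule
$\int_b^\infty s(\Phi(x))\,dx$ & 0.807 & 0.553 & 0.416 & 0.342 & 0.262 & 0.168 & 0.122 & 0.0628\\
$\phi(b)$ & 0.399 & 0.348 & 0.280 & 0.233 & 0.175 & 0.103 & 0.0680 & 0.0267\\
$\Theta(\beta)$ & 2.02 & 1.59 & 1.49 & 1.47 & 1.49 & 1.63 & 1.79 & 2.36\\
\bottomrule
\end{tabular}
\end{table}

For $\beta=0.5$ we recover the value $2$ of~\cite{skc} to about one percent. The entries from $\beta=0.7$ to $\beta=0.97$ are all within $0.2$ of $1.64$, which explains why one constant is a useful summary over this range. For larger $\beta$, the value $1.64$ underestimates the first-order loss by an unbounded factor.

\section{Conclusion}

We proved the sample-size law of~\cite{skc} by viewing the average radius as an integral of certified accuracies, each governed by one order statistic. This removes the point-wise formula, Shore's approximation and the case distinction from the proof, and it gives the exact coefficient. We have not optimized the constants in the error terms. Making them small enough to be informative at $n=100$ would be a useful next step.

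\end{document}
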